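\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PB}{\operatorname{PB}}
\newcommand{\PH}{\operatorname{PH}}
\newcommand{\mo}{\mu_{\wedge}}
\newcommand{\no}{\nu_{\wedge}}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\mon}{\mathrm{m}}

\title{The Probability of Tiered Benefit without Ignorability:\\ Sharp Instrumental Bounds and Their Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that a binary exposure lifts an individual to a higher one of $K$ ordered outcome tiers. De Aguas, Krumscheid, Pensar and Biele bounded this parameter under conditional ignorability. We assume only an instrument, and place no restriction on compliance. For a binary instrument, we obtain the sharp bounds in closed form for every $K$, with and without monotonicity, for categorical and for continuous outcomes. Ignorability is a special case, and there the formulas tighten three of the four earlier bounds. We then show that two instrument levels are the limit: with three, no piecewise linear formula built from a fixed finite set of rational coefficients gives the unrestricted sharp bounds for all $K$. Finally, we determine how sensitive the bounds are to the observed law. For a fixed number of instrument levels, their Lipschitz constant is bounded in $K$ without monotonicity. Under monotonicity it is $\Theta(K)$ for two levels and $2^{\Theta(K)}$ for three or more. In the last case, the worst-case sample size for estimating either bound is also exponential in $K$.
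\end{abstract}

\section{Introduction}

Whether a treatment helps a given person depends on two potential outcomes, of which at most one is observed. The share of people who benefit can therefore usually only be bounded. For a binary outcome this share is the \textit{probability of necessity and sufficiency} \citep{TP}.

\citet{source} consider its analogue for $K$ ordered tiers, the \textit{probability of tiered benefit}. Their main identification results are two pairs of bounds, one with and one without a monotonicity constraint. Both pairs require that all confounders be measured. We ask what the sharp bounds become when an instrument replaces this requirement, and whether they remain explicit and estimable as $K$ grows.

\paragraph{Settings:} We observe a stratum $X$, covariates $W$, an instrument $Z$ with $L\geq2$ levels, a binary exposure $A$, and an outcome $Y$ whose range is divided into $K\geq2$ tiers. Confounding between $A$ and $Y$ is arbitrary. The instrument may push some units into treatment and others out of it. Taking $Z=A$ gives back the unconfounded setting.

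\paragraph{Applied motivation:} \citet{source} use registry data to study ADHD medication and mastery tiers in school tests. In such data, symptom severity may affect both medication and achievement without being fully recorded. The prescribing preference of a clinic is a candidate instrument. Since clinics may weigh symptoms differently, one would not want to rule out defiers. The analyst must also decide whether to compare two groups of clinics or more, and our results show that this choice changes the nature of the problem.

\paragraph{Main contribution:} For $L=2$ we give the identified set in closed form for all $K$, under monotonicity (Proposition~\ref{prop:mono}) and without it (Proposition~\ref{prop:free}). The formulas use covariates and the variation of a continuous outcome inside the tiers. Proposition~\ref{prop:three} shows that Proposition~\ref{prop:free} has no analogue for $L\geq3$. Propositions~\ref{prop:lip} and~\ref{prop:est} classify the stability of the bounds in $K$. Exponential instability occurs exactly when monotonicity is combined with three or more instrument levels. Both negative results come from one construction, in which a perturbation doubles every six tiers.

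\paragraph{Related literature:} When the laws of both potential outcomes are identified, sharp bounds go back to \citet{Makarov}; see \citet{FanPark} for continuous and \citet{Lu} for ordinal outcomes. \citet{CoteWang} treat the same setting under monotone response. We claim no novelty for this special case.

The closest work is that of \citet{Gabriel}, who extend the method of \citet{BalkePearl} to the probability of benefit with an ordinal outcome and a binary instrument. Their bounds are generated by computer for one $K$ at a time (up to $K=7$ in the preprint), and do not impose monotone response. Proposition~\ref{prop:free} replaces these lists by one formula for all $K$. \citet{Russell} and \citet{Song} describe the compatible joint laws of the potential outcomes by linear inequalities, which allows numerical computation. \citet{Boushehrian} show that sharp bounds on the average effect need exponentially many linear terms. A count of terms does not exclude a short nested formula, whereas Proposition~\ref{prop:three} applies to formulas of any length.

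Our reduction for $L=2$ uses the decomposition into compliance types that underlies the analysis of \citet{Kitagawa}. Viewing a binary instrument as a transportation problem is also known; see, for example, \citet{Miranda}. Other borrowed tools are credited where they are used.

\section{The probability of tiered benefit under an instrument}\label{sec:setup}

Let the range of $Y$ be a Borel subset of $\mathbb{R}$, split into nonempty tiers $I_1<\dots<I_K$. The outcome is \textit{categorical} if each tier is a single point. Write $T^a\in[K]:=\{1,\dots,K\}$ for the tier of the potential outcome $Y^a$. Let $A^z$ be the potential exposure at level $z\in\{0,\dots,L-1\}$, and call $(A^0,\dots,A^{L-1})$ the \textit{type} of a unit. We fix a stratum $x$ of positive probability.

\begin{definition}[\citealp{source}]
The probabilities of tiered benefit and harm are
\[
\PB(x):=\pr(T^1>T^0\mid X=x),\qquad \PH(x):=\pr(T^1<T^0\mid X=x).
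\]
\end{definition}

\begin{assumption}[Instrument]\label{as:iv}
$A=A^Z$ and $Y=Y^A$. Given $(W,X)$, every level of $Z$ has positive probability, and $Z$ is independent of $(Y^0,Y^1,A^0,\dots,A^{L-1})$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mono}
$\PH(x)=0$.
\end{assumption}

For a categorical outcome, Assumption~\ref{as:mono} is the strong monotonicity of \citet{source} with a nonharmful treatment. For a continuous outcome it is weaker, since it allows losses inside a tier.

A \textit{model} is a joint law of all the variables that satisfies the assumptions in force and reproduces the law of $(W,X,Z,A,Y)$. An observed law is \textit{compatible} if it has a model. The \textit{identified set} consists of the values of $\PB(x)$ over all models, and its endpoints are the \textit{sharp bounds}.

\section{Partial identification with a binary instrument}\label{sec:binary}

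All quantities below depend on $(w,x)$, which we suppress. Define
\[
P_{a,z}(\cdot):=\pr(Y\in\cdot\,,A=a\mid Z=z,W=w,X=x),\qquad
\mu_z(k):=P_{0,z}(I_k),\qquad \nu_z(k):=P_{1,z}(I_k).
\]
For a vector $\rho$ on $[K]$, write $\rho(\leq s):=\sum_{k\leq s}\rho(k)$, and similarly for $<$, $>$ and $\geq$. Write $\tot{\rho}$ for the sum of all entries, and $t_+:=\max\{t;0\}$.

Let $L=2$. The \textit{overlaps} between the two instrument levels are
\[
\mo(k):=(P_{0,0}\wedge P_{0,1})(I_k),\qquad \no(k):=(P_{1,0}\wedge P_{1,1})(I_k),
\]
where $\wedge$ takes the pointwise minimum of densities. For a categorical outcome, $\mo=\min\{\mu_0;\mu_1\}$ and $\no=\min\{\nu_0;\nu_1\}$. We also need
\[
\kappa:=\tot{\mu_0}-\tot{\nu_1}=\tot{\mu_1}-\tot{\nu_0},\qquad
d_z:=\nu_z-\mu_{1-z},\qquad \bar d:=\frac{d_1+d_0}{2},\qquad \delta:=\frac{d_1-d_0}{2}.
\]
Thus $\tot{d_z}=-\kappa$ and $\tot{\delta}=0$. The vector $2\delta$ is the effect of the instrument on the tier probabilities.

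\begin{proposition}\label{prop:mono}
Let $L=2$ and $K\geq2$. The observed law in stratum $x$ is compatible with Assumptions~\ref{as:iv} and~\ref{as:mono} if and only if, for almost every $w$,
\begin{equation}\label{eq:compat}
d_z(\leq k)\leq\min\{\no(\leq k);\ \mo(>k)-\kappa\}\qquad\text{for } z\in\{0,1\},\ 0\leq k\leq K .
\end{equation}
The identified set of $\PB(x)$ is then $[\E_{W\mid X=x}\Lambda^{\mon},\ \E_{W\mid X=x}\Upsilon^{\mon}]$, with
\begin{align}
\Lambda^{\mon}&:=\max_{0\leq s\leq t\leq K}\Big\{|\delta(>s)|+|\delta(>t)|+\sum_{k\leq s}\alpha_k+\sum_{s<k\leq t}\eta_k+\sum_{k>t}\beta_k\Big\},\label{eq:Lm}\\
\Upsilon^{\mon}&:=1-\kappa-y_1-y_K-\sum_{k=1}^K\sum_{z=0}^1\big(\nu_z(\leq k)-\mu_{1-z}(<k)-y_k\big)_+,\label{eq:Um}
\end{align}
where
\begin{align*}
\alpha_k&:=\textstyle\sum_z\big(d_z(k)-\no(k)\big)_+, &
\eta_k&:=\max\{|\delta(k)|;\ \bar d(k)-\no(k);\ -\bar d(k)-\mo(k)\},\\
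\beta_k&:=\textstyle\sum_z\big(-d_z(k)-\mo(k)\big)_+, &
y_k&:=\min\{\no(\leq k);\ \mo(\geq k)-\kappa\}.
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:mono}.

If harm cannot be excluded, compatibility reduces to the instrumental inequality $-\tot{\no}\leq\kappa\leq\tot{\mo}$ \citep{Pearl95,Kitagawa}, and the bounds are as follows.

\begin{proposition}\label{prop:free}
Let $L=2$ and $K\geq2$. Under Assumption~\ref{as:iv}, the identified set of $\PB(x)$ is $[\E_{W\mid X=x}\Lambda,\ \E_{W\mid X=x}\Upsilon]$, with
\begin{align}
\Lambda&:=\sum_{z=0}^1\ \max_{0\leq s\leq K}\ \max\big\{(d_z-\no)(>s);\ -(d_z+\mo)(\leq s)\big\},\label{eq:L}\\
\Upsilon&:=\min_{\substack{s_0,s_1\in[K]\\ \gamma\in\{-1,0,1\}}}\Big\{\gamma\kappa+\sum_{z=0}^1\big[\mu_{1-z}(<s_z)+\nu_z(>s_z)\big]\notag\\
&\hspace{3.2cm}+\sum_{k=1}^K\big[\mo(k)(a_k-\gamma)_++\no(k)(b_k+\gamma)_+\big]\Big\},\label{eq:U}
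\end{align}
where $a_k:=\I[k<K]-\I[k<s_0]-\I[k<s_1]$ and $b_k:=\I[k>1]-\I[k>s_0]-\I[k>s_1]$.
\end{proposition}

The proof is in Appendix~\ref{app:free}. None of the four bounds searches over more than two thresholds, however large $K$ is. Reversing the order of the tiers in Proposition~\ref{prop:free} gives the sharp bounds for $\PH(x)$.

Under conditional ignorability and positivity, the conditional law $R_a$ of $T^a$ is identified, and every coupling of $R_0$ and $R_1$ is possible. The identified sets are thus those for $Z=A$, where $\mu_0=R_0$, $\nu_1=R_1$, and $\mu_1,\nu_0,\mo,\no,\kappa$ all vanish. The formulas become
\begin{align*}
\Lambda&=\max_{0\leq s\leq K}\,(R_1-R_0)(>s), & \Upsilon&=\min_{s\in[K]}\,\{R_0(<s)+R_1(>s)\},\\
\Lambda^{\mon}&=\tfrac12\textstyle\sum_k|R_1(k)-R_0(k)|, & \Upsilon^{\mon}&=1-\textstyle\sum_k\big(R_1(\leq k)-R_0(<k)\big)_+.
\end{align*}
The first line is due to \citet{Lu}, and $\Upsilon^{\mon}$ agrees with Proposition~2 of \citet{CoteWang}. The value $\Lambda^{\mon}$ is the monotone lower bound of \citet{source}. Their other three bounds are valid but, contrary to what is stated there, not sharp.

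\paragraph{Example 1:} Without monotonicity or covariates, the bounds of \citet{source} are $\sum_{k<K}(R_0(k)+R_1(>k)-1)_+$ and $\sum_{k<K}\min\{R_0(k);R_1(>k)\}$. For $R_0=(\frac12,\frac12,0)$ and $R_1=(\frac12,0,\frac12)$ they equal $0$ and $1$, whereas $\Lambda=\Upsilon=\frac12$. For $K=3$, their monotone upper bound is $R_1(>1)-R_0(3)-(R_0(2)+R_1(2)-1)_+$. It equals $\frac13$ for uniform $R_0=R_1$, whereas $\Upsilon^{\mon}=0$.

\paragraph{Example 2:} With an instrument, a continuous outcome should not be reduced to its tier before the overlaps are computed. Take $\mu_0=\mu_1=(\frac12,0)$ and $\nu_0=\nu_1=(0,\frac12)$. If only tiers are recorded, Proposition~\ref{prop:free} gives $[0,1]$. If $Y$ is recorded and its laws at the two instrument levels are mutually singular, then $\mo=\no=0$ and $\PB(x)=1$.

\section{Partial identification with three or more instrument levels}\label{sec:three}

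In this section and the next, the outcome is categorical and there are no covariates or strata. An observed law is then an array $P=(\mu_z,\nu_z)_{z=0}^{L-1}$. We keep the symbols $\Lambda,\Upsilon$ for the sharp bounds under Assumption~\ref{as:iv}, and $\Lambda^{\mon},\Upsilon^{\mon}$ for those under both assumptions.

For a set $Q$ of rational numbers, a \textit{$Q$-formula} is an expression built from the entries of $P$ and the constant $1$ by finitely many additions, maxima, minima and multiplications by elements of $Q$. The Balke--Pearl bounds are $\{-1\}$-formulas. The bounds \eqref{eq:Lm}--\eqref{eq:U} are $\{-1,\frac12\}$-formulas for every $K$. One might expect a third instrument level merely to add thresholds and a few coefficients. It does not.

\begin{proposition}\label{prop:three}
Let $L\geq3$, $r\geq1$ and $K=6r+2$. There is a law compatible with Assumption~\ref{as:iv}, all of whose entries are multiples of $1/(4r+1)$, for which
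\[
\Upsilon=1-\frac{1}{(4r+1)(2^r-1)}.
\]
After reversing the tiers, the same law has $\Lambda=1/\{(4r+1)(2^r-1)\}$. Consequently, there is no finite $Q\subset\mathbb{Q}$ such that $\Upsilon$ is given by a $Q$-formula for every $K$, and the same holds for $\Lambda$.
\end{proposition}

The proof is in Appendix~\ref{app:three}.

\section{Stability, estimation and inference}\label{sec:stab}

The sharp bounds can be computed by linear programming for any $L$. Whether they can be estimated depends on their sensitivity to $P$. Let $\|P-P'\|$ be the $\ell_1$ distance over all $2KL$ entries. Let $H(K,L)$ be the smallest common Lipschitz constant of $\Lambda$ and $\Upsilon$ on the laws compatible with Assumption~\ref{as:iv}. Define $H^{\mon}(K,L)$ in the same way under both assumptions.

\begin{proposition}\label{prop:lip}
The following hold.
\begin{enumerate}
\item For each $L\geq2$, $\sup_K H(K,L)<\infty$.
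\item For $K\geq2$, $(K-1)/2\leq H^{\mon}(K,2)\leq8K$.
\item For $L\geq3$ and $K\geq10$, $\ 2^{\lfloor(K-4)/6\rfloor}/(4L)\leq H^{\mon}(K,L)\leq2KL\cdot L^{KL}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lip}.

Suppose now that $n$ independent units are sampled at each instrument level. Let $\widehat P$ be the array of empirical frequencies, and let $\widetilde P$ be a compatible law nearest to $\widehat P$.

\begin{proposition}\label{prop:est}
The following hold.
\begin{enumerate}
\item At every compatible law, each sharp bound evaluated at $\widetilde P$ has mean absolute error at most $2HL\sqrt{2K/n}$. Here $H$ is $H(K,L)$ or $H^{\mon}(K,L)$, according to the assumptions in force.
\item Impose Assumptions~\ref{as:iv} and~\ref{as:mono}, and let $L\geq3$, $K\geq10$ and $r=\lfloor(K-4)/6\rfloor$. If an estimator of $\Lambda^{\mon}$, or of $\Upsilon^{\mon}$, has error at most $1/12$ with probability at least $2/3$ at every compatible law, then $Ln\geq2^r$.
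\item In the setting of \textup{(ii)}, there is a law at which $\PB$ is point identified, but at which every interval with $95\%$ coverage of $\PB$ in all models is longer than $1/6$ with probability at least $0.9-Ln\,2^{-r}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:est}. Table~\ref{tab:summary} collects the orders.

\begin{table}[ht]
\centering\small
\caption{Worst-case dependence on $K$, for fixed $L$ and a fixed accuracy of at most $1/12$.}\label{tab:summary}
\begin{tabular}{lcc}\toprule
 & Lipschitz constant & Sample size\\ \midrule
No monotonicity, $L\geq2$ & $O(1)$ & $O(K)$\\
Monotonicity, $L=2$ & $\Theta(K)$ & $O(K^3)$\\
Monotonicity, $L\geq3$ & $2^{\Theta(K)}$ & $2^{\Theta(K)}$\\ \bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Explicit sharp bounds on the probability of tiered benefit do not need ignorability. A binary instrument is enough, even with defiers, and the bounds can then be estimated from a sample of size polynomial in $K$. With a richer instrument, monotonicity still narrows the identified set, but the gain may be impossible to certify at realistic sample sizes.

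Some limits should be kept in mind. The negative results concern the worst case, and a particular application may be much better behaved. We do not claim that the polynomial sample sizes in Table~\ref{tab:summary} are optimal. If $Y^1\geq Y^0$ is imposed on a continuous scale, Proposition~\ref{prop:mono} remains valid but need not be sharp. Finally, Section~\ref{sec:stab} does not treat covariates. Combining \eqref{eq:Lm}--\eqref{eq:U} with the stabilized one-step estimator of \citet{source} is a natural next step.

\appendix
\section{Proofs and derivations}

\subsection{Reduction for a binary instrument}\label{app:red}

Let $L=2$ and condition on $(w,x)$. Describe the never-takers, the always-takers and the two remaining types by
\begin{gather*}
u(k):=\pr(A^0=A^1=0,\,T^0=k),\qquad v(k):=\pr(A^0=A^1=1,\,T^1=k),\\
q_z(i,j):=\pr(A^z=1,\,A^{1-z}=0,\,T^0=i,\,T^1=j).
\end{gather*}
A \textit{coupling} of two vectors is a nonnegative matrix that has them as row and column sums.

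\begin{lemma}\label{lem:red}
A tuple $(u,v,q_0,q_1)$ arises from a model under Assumption~\ref{as:iv} if and only if
\begin{equation}\label{eq:feas}
0\leq u\leq\mo,\qquad0\leq v\leq\no,\qquad\tot{u}-\tot{v}=\kappa,
\end{equation}
and each $q_z$ couples $\mu_{1-z}-u$ with $\nu_z-v$. The tier $T^1$ of never-takers and the tier $T^0$ of always-takers can be assigned freely.
\end{lemma}

\begin{proof}
The measure $\pr(A^0=A^1=0,Y^0\in\cdot)$ lies below both $P_{0,0}$ and $P_{0,1}$, so $u\leq\mo$. Likewise $v\leq\no$. Splitting $\mu_{1-z}$ and $\nu_z$ by type gives the margins of $q_z$. Equality of their totals gives $\tot u-\tot v=\kappa$.

Conversely, let $U$ be the measure $P_{0,0}\wedge P_{0,1}$ rescaled on each $I_k$ to have mass $u(k)$. Define $V$ from $P_{1,0}\wedge P_{1,1}$ and $v$ in the same way. Use $U$ for $Y^0$ among never-takers and $V$ for $Y^1$ among always-takers. For the units counted by $q_z(i,j)$, draw $Y^0$ from $P_{0,1-z}-U$ conditioned on $I_i$, and $Y^1$ from $P_{1,z}-V$ conditioned on $I_j$. Draw $Z$ independently. This reproduces all four measures $P_{a,z}$, and the remaining potential outcomes are never observed.
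\end{proof}

With or without monotonicity, the conditional bounds are thus values of finite linear programs whose right-hand sides are measurable in $w$. Taking the first optimal basis in a fixed list gives measurable optimizers, and the densities in the proof above can be chosen jointly measurable. The conditional optima are therefore attained by a single model for almost all $w$. Mixing the two extremal models gives every intermediate value. Hence it suffices to prove Propositions~\ref{prop:mono} and~\ref{prop:free} for fixed $(w,x)$.

We need two elementary facts. The first is an instance of the greedy principle of \citet{Edmonds}.

\begin{lemma}\label{lem:greedy}
Suppose that the set of vectors $\xi$ with $\xi^-\leq\xi\leq\xi^+$ and $\tot\xi=\tau$ is nonempty. Then one of its members maximizes all partial sums at once, and it has
\[
\xi(\leq k)=\min\{\xi^+(\leq k);\ \tau-\xi^-(>k)\}.
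\]
\end{lemma}

\begin{proof}
The right-hand side bounds $\xi(\leq k)$ for every member. It equals $0$ at $k=0$ and $\tau$ at the last index. Both sequences inside the minimum have their $k$th increment in $[\xi^-(k),\xi^+(k)]$, and hence so does the minimum. Its increments form the required vector.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $\rho_0,\rho_1\geq0$ be vectors on $[K]$ with equal totals.
\begin{enumerate}
\item The least mass that a coupling puts on $\{i<j\}$ is $\max_{0\leq s\leq K}(\rho_1-\rho_0)(>s)$.
\item A coupling supported on $\{i\leq j\}$ exists if and only if $\rho_1(\leq k)\leq\rho_0(\leq k)$ for all $k$. Among such couplings, the least diagonal mass is $\sum_k(\rho_1(\leq k)-\rho_0(<k))_+$, and the least off-diagonal mass is $\frac12\sum_k|\rho_1(k)-\rho_0(k)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the sharp lower bound of \citet{Lu}, after normalizing the totals.

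In (ii), necessity is clear. The quantile coupling gives cell $(i,j)$ the length of
\[
(\rho_0(<i),\rho_0(\leq i)]\cap(\rho_1(<j),\rho_1(\leq j)].
\]
Under the stated condition this length is zero for $j<i$, and it is $(\rho_1(\leq k)-\rho_0(<k))_+$ for $i=j=k$. No coupling on $\{i\leq j\}$ puts less on $(k,k)$, because there $j\leq k$ implies $i<k$ or $i=j=k$.

Cell $(k,k)$ can hold at most $\min\{\rho_0(k);\rho_1(k)\}$. Removing this amount from both vectors, for every $k$, preserves the condition. The remainders can then be coupled on $\{i\leq j\}$, which proves the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mono}}\label{app:mono}

\paragraph{Compatibility.} By Lemmas~\ref{lem:red} and~\ref{lem:couple}(ii), a pair $(u,v)$ extends to a monotone model if and only if it satisfies \eqref{eq:feas} and
\begin{equation}\label{eq:order}
d_z(\leq k)\leq(v-u)(\leq k)\qquad\text{for all } z,k.
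\end{equation}
The cases $k=0$ and $k=K$ of \eqref{eq:compat} say that $-\tot\no\leq\kappa\leq\tot\mo$, which is the condition for \eqref{eq:feas} to be solvable. Assume it, and apply Lemma~\ref{lem:greedy} to the interleaved vector
\[
\big(v(1),-u(1),v(2),-u(2),\dots,v(K),-u(K)\big),
\]
whose total is $-\kappa$. We obtain one solution $(u^*,v^*)$ of \eqref{eq:feas} that maximizes, for every $k$, both $(v-u)(\leq k)$ and
\[
h_k:=v(\leq k)-u(<k).
\]
The first maximum is the right-hand side of \eqref{eq:compat}, and the second is $y_k$. So \eqref{eq:order} can be met if and only if \eqref{eq:compat} holds, and in that case $(u^*,v^*)$ meets it.

\paragraph{Upper bound.} We minimize $\pr(T^0=T^1)$. A never-taker is forced to tie only if $T^0=K$, and an always-taker only if $T^1=1$. These units have masses $u(K)=\kappa+h_K$ and $v(1)=h_1$. By Lemma~\ref{lem:couple}(ii), the least probability of a tie for given $(u,v)$ is
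\begin{equation}\label{eq:ties}
\kappa+h_1+h_K+\sum_{k,z}\big(\nu_z(\leq k)-\mu_{1-z}(<k)-h_k\big)_+.
\end{equation}
For $k=1$ the arguments of the positive parts are $(\nu_z-v)(1)\geq0$. For $k=K$ they are $(\mu_{1-z}-u)(K)\geq0$. On the feasible set, these four positive parts may therefore be replaced by their arguments, which leaves $h_1$ and $h_K$ with coefficient $-1$. The resulting expression is nonincreasing in every $h_k$. Thus $(u^*,v^*)$ minimizes \eqref{eq:ties}, and \eqref{eq:Um} follows.

\paragraph{Lower bound.} Let all never-takers and always-takers tie, and put $e:=\bar d+u-v$. The column sums minus the row sums of $q_1$ and $q_0$ are $e+\delta$ and $e-\delta$. Since $\frac12(|e+\delta|+|e-\delta|)=\max\{|e|;|\delta|\}$, Lemma~\ref{lem:couple}(ii) shows that the sharp lower bound is
\begin{equation}\label{eq:primal}
\min_e\ \sum_k\max\{|e(k)|;|\delta(k)|\}\quad\text{subject to}\quad
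e^-\leq e\leq e^+,\quad\tot e=0,\quad e(>s)\geq|\delta(>s)|\ \ \forall s,
\end{equation}
where $e^-:=\bar d-\no$ and $e^+:=\bar d+\mo$.

Give the equality a multiplier $\theta_1$, and the inequality at $s\in[K-1]$ a multiplier $\theta_{s+1}-\theta_s\geq0$. By linear programming duality, \eqref{eq:primal} is the maximum over nondecreasing $\theta\in\mathbb{R}^K$ of
\begin{gather*}
D(\theta):=\sum_k\psi_k(\theta_k)+\sum_{s<K}(\theta_{s+1}-\theta_s)|\delta(>s)|,\\
\text{where}\quad\psi_k(t):=\min_{e^-(k)\leq c\leq e^+(k)}\big[\max\{|c|;|\delta(k)|\}-tc\big].
\end{gather*}
For $t$ in $(-\infty,-1]$, $[-1,0]$, $[0,1]$ and $[1,\infty)$, a minimizer is, respectively, $e^-(k)$, the feasible point nearest to $-|\delta(k)|$, the feasible point nearest to $|\delta(k)|$, and $e^+(k)$. Hence $\psi_k$ is affine on each of these intervals. Direct evaluation gives
\[
\psi_k(-1)=\alpha_k,\qquad\psi_k(0)=\eta_k,\qquad\psi_k(1)=\beta_k.
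\]

We first truncate $\theta$. Let $\theta'$ be its coordinatewise projection onto $[-1,1]$, and let $\zeta:=\theta-\theta'$. Both vectors are nondecreasing. Take any feasible $e$ in \eqref{eq:primal}. The outer slopes of $\psi_k$ are $-e^-(k)$ and $-e^+(k)$, so $\psi_k(\theta_k)-\psi_k(\theta'_k)\leq-\zeta_ke(k)$. Summation by parts gives
\[
D(\theta)-D(\theta')\leq\sum_{s<K}(\zeta_{s+1}-\zeta_s)\big(|\delta(>s)|-e(>s)\big)\leq0.
\]

We next round $\theta'$. For a single uniform variable $\vartheta$ on $[0,1)$, the vector $(\lfloor\theta'_k+\vartheta\rfloor)_k$ is nondecreasing. Its $k$th entry has mean $\theta'_k$ and lies in $\{\lfloor\theta'_k\rfloor,\lceil\theta'_k\rceil\}$. The mean of $D$ at this vector is therefore $D(\theta')$.

So $D$ has a maximizer with entries in $\{-1,0,1\}$. Such a vector has the form $\theta_k=-1+\I[k>s]+\I[k>t]$ with $0\leq s\leq t\leq K$. Since $\delta(>0)=\delta(>K)=0$, substitution gives \eqref{eq:Lm}. \qed

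\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

\paragraph{Lower bound.} Let all never-takers and always-takers tie, and put $\xi:=u-v$. By Lemma~\ref{lem:couple}(i), the least probability of benefit for given $(u,v)$ is $\sum_z\max_s(d_z+\xi)(>s)$. By \eqref{eq:feas}, $\xi$ ranges over the vectors with $-\no\leq\xi\leq\mo$ and $\tot\xi=\kappa$. Lemma~\ref{lem:greedy} supplies one such vector that minimizes all tail sums, with
\[
\xi(>s)=\max\{-\no(>s);\ \kappa-\mo(\leq s)\}.
\]
Using $d_z(>s)+\kappa=-d_z(\leq s)$, we obtain \eqref{eq:L}.

\paragraph{Upper bound.} By Lemma~\ref{lem:red}, we must maximize $u(<K)+v(>1)+\sum_z\sum_{i<j}q_z(i,j)$ over nonnegative variables with $u\leq\mo$, $v\leq\no$ and
\[
u(i)+\sum_jq_z(i,j)=\mu_{1-z}(i),\qquad v(j)+\sum_iq_z(i,j)=\nu_z(j).
\]
Each variable occurs in exactly one equation for each instrument level. The matrix of the equations is thus the incidence matrix of a bipartite graph. It is totally unimodular, and remains so when the capacity rows are appended. A linear program with such a matrix, an integer objective and a finite optimum has an integer dual optimum \citep[Chapter~19]{Schrijver}. After eliminating the multipliers of the capacities, the upper bound is the minimum of
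\begin{multline*}
\sum_{z,k}\big[\mu_{1-z}(k)f_z(k)+\nu_z(k)g_z(k)\big]+\sum_k\mo(k)\big(\I[k<K]-f_0(k)-f_1(k)\big)_+\\
+\sum_k\no(k)\big(\I[k>1]-g_0(k)-g_1(k)\big)_+
\end{multline*}
over integer vectors with $f_z(i)+g_z(j)\geq\I[i<j]$. This objective is nondecreasing in every coordinate, because $\mo\leq\mu_z$ and $\no\leq\nu_z$.

Let $\gamma_z:=\min_if_z(i)$, and let $s_z$ be the first index attaining it. Integrality and the constraints with $i=s_z$ give
\[
f_z(i)\geq\gamma_z+\I[i<s_z],\qquad g_z(j)\geq\I[j>s_z]-\gamma_z.
\]
The right-hand sides are themselves feasible, since $i<j$ implies $i<s_z$ or $j>s_z$. We may therefore restrict to vectors of this form. With $\gamma:=\gamma_0+\gamma_1\in\mathbb{Z}$, the objective becomes the expression in \eqref{eq:U}.

Finally, $a_k,b_k\in\{-1,0,1\}$. The expression thus has slope $\kappa+\tot\no\geq0$ for $\gamma\geq1$, and slope $\kappa-\tot\mo\leq0$ for $\gamma\leq-1$. So $\gamma\in\{-1,0,1\}$ suffices. \qed

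\subsection{Proof of Proposition~\ref{prop:three}}\label{app:three}

All our examples have $L=3$. For larger $L$, give every extra level the same observed law as level $2$. This does not change the identified set: a model for $L$ levels restricts to one for three, and a model for three extends by setting $A^z=A^2$.

\paragraph{The doubling block.} Write $\mu(k):=(\mu_0,\mu_1,\mu_2)(k)$, and similarly $\nu(k)$. Masses are stated before normalization. A \textit{block of weight $c$} consists of six consecutive tiers with the following masses.
\begin{center}
\begin{tabular}{lcccccc}\toprule
Position & 1 & 2 & 3 & 4 & 5 & 6\\ \midrule
$\mu/c$ & $(1,1,0)$ & $(1,0,1)$ & $0$ & $(2,1,1)$ & $0$ & $0$\\
$\nu/c$ & $0$ & $0$ & $(0,1,1)$ & $0$ & $(0,0,1)$ & $(0,1,0)$\\ \bottomrule
\end{tabular}
\end{center}
Its mass is $4c$ at each instrument level. We write $(t,p)$ for position $p$ of the $t$th block, and write types as strings $A^0A^1A^2$. A unit contributes $(1-A^0,1-A^1,1-A^2)$ to $\mu(T^0)$ and $(A^0,A^1,A^2)$ to $\nu(T^1)$.

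In every law below, each $\nu(k)$ is supported on $\{0\}$ or on a subset of $\{1,2\}$. This has three consequences in any model.
\begin{itemize}
\item[(F1)] Only the types $000$, $001$, $010$, $011$ and $100$ occur. In particular, every unit contributes to $\mu(T^0)$.
\item[(F2)] In a block of weight $c$, the units with $T^0=(t,1)$ have type $001$ and mass $c$. Indeed, only $001$ and $011$ fit the support of $(1,1,0)$, and type $001$ alone must supply the middle coordinate, which exhausts the first. Likewise, the units with $T^0=(t,2)$ have type $010$ and mass $c$.
\item[(F3)] Only type $001$ contributes to $\nu(t,5)$, and only type $010$ to $\nu(t,6)$.
\end{itemize}

\paragraph{The law.} Take $r$ blocks of weight $1$. Follow them by two tiers with $\mu=0$, $\nu(K-1)=(0,1,1)$ and $\nu(K)=(1,0,0)$. Normalize by $N:=4r+1$, and put $\varepsilon:=1/(2^r-1)$.

\paragraph{Every model has $\PH\geq\varepsilon/N$.} Let $\omega(k):=2^{r-t}$ on block $t$, and $\omega(k):=\frac12$ on the last two tiers. Consider
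\[
\sigma:=\omega(T^0)(1-A^0)-\omega(T^1)(A^1+A^2).
\]
Each block contributes zero to $\sum_k\omega(k)(\mu_0-\nu_1-\nu_2)(k)$, and the last two tiers contribute $-1$. Hence $\E\sigma=-1/N$.

We claim that $\sigma\geq0$ whenever $T^0\leq T^1$. This is clear for types $000$ and $100$. For types $001$ and $010$ it holds because $\omega$ is nonincreasing. A unit of type $011$ has $T^0=(t,4)$ for some $t$, by (F2), and its $T^1$ is a third position or tier $K-1$. If $T^0\leq T^1$, then $T^1$ lies beyond block $t$, so $2\omega(T^1)\leq\omega(T^0)$. This proves the claim.

By (F1), $T^0$ lies in a block, so every unit has $\sigma\geq1-2^r$. Therefore $-1/N=\E\sigma\geq-(2^r-1)\PH$.

\paragraph{A model attaining this value.} Put $\pi_t:=2^{t-1}\varepsilon$, so that $\sum_{t\leq r}\pi_t=1$ and $2\pi_r=1+\varepsilon$. Use the following units, where $t$ runs over $[r]$.
\begin{center}
\begin{tabular}{cll}\toprule
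Type & $T^0\to T^1$ & Masses\\ \midrule
$001$ & $(t,1)\to(t,3)$;\quad $(t,1)\to(t,5)$;\quad $(t,4)\to(t,5)$ & $1-\pi_t$;\ \ $\pi_t$;\ \ $1-\pi_t$\\
$010$ & $(t,2)\to(t,3)$;\quad $(t,2)\to(t,6)$;\quad $(t,4)\to(t,6)$ & $1-\pi_t$;\ \ $\pi_t$;\ \ $1-\pi_t$\\
$100$ & $(t,4)\to K$ & $\pi_t$\\
$011$ & $(t,4)\to(t+1,3)$, for $t<r$ & $2\pi_t$\\
$011$ & $(r,4)\to K-1$;\quad $(r,4)\to(1,3)$ & $1$;\ \ $\varepsilon$\\ \bottomrule
\end{tabular}
\end{center}
Tier $(t,3)$ receives mass $\pi_t$ of type $011$ and mass $1-\pi_t$ of each of $001$ and $010$, so $\nu(t,3)=(0,1,1)$. Also
\[
\mu(t,4)=(1-\pi_t)(2,1,1)+\pi_t(0,1,1)+2\pi_t(1,0,0)=(2,1,1).
\]
The other tiers are immediate. Every unit benefits, except for the mass $\varepsilon$ in the last row, which is harmed. Thus $\Upsilon=1-\varepsilon/N$, and the least value of $\PH$ is $\varepsilon/N$. Reversing the tiers exchanges $\PB$ and $\PH$.

\paragraph{No formula.} Let $m$ be a common denominator of a finite set $Q$. At either of the two laws, $N$ times the value of a $Q$-formula lies in $\mathbb{Z}[1/m]$, by induction on the formula. Choose a prime $r>m$. If a prime $p$ divides $2^r-1$, then $2$ has order $r$ modulo $p$, so $p>r>m$. Hence neither $\varepsilon$ nor $N-\varepsilon$ lies in $\mathbb{Z}[1/m]$. \qed

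\subsection{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

We start with the unstable pair of laws.

\begin{lemma}\label{lem:pair}
Let $L\geq3$, $r\geq1$ and $K\geq6r+4$, and impose Assumptions~\ref{as:iv} and~\ref{as:mono}. For each of $\Lambda^{\mon}$ and $\Upsilon^{\mon}$, there are compatible laws $P,P'$ at which this bound differs by more than $1/6$, and whose total variation distance at each instrument level is at most $2^{-r}/3$. Moreover, $\PB$ is point identified at $P$.
\end{lemma}

\begin{proof}
As before, take $L=3$. The law $P$ starts with an empty tier $1$. It continues with $r$ blocks of weights $c_t:=2^{t-1}$, and then with three tiers $k_1<k_2<k_3$ whose only nonzero masses are
\[
\mu(k_1)=2^r(1,1,1),\qquad\nu(k_2)=2^r(0,1,1),\qquad\nu(k_3)=2^r(1,0,0).
\]
Any further tiers are empty. The normalizing constant is $N:=6\cdot2^r-4$. The law $P'$ has the additional mass $\mu(1)=(1,1,1)$ and is normalized by $N+1$. The distance at each level is $1/(N+1)\leq2^{-r}/3$.

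\textit{The law $P$ has exactly one monotone model.} We show by induction on $t$ that every unit with $T^0$ in block $t$ has $T^1$ in that block. Suppose that this holds for the earlier blocks. By monotonicity and (F1), the units contributing to $\nu(t,3)$ have $T^0\in\{(t,1),(t,2)\}$. By (F2), all units starting in these two tiers are needed to supply $\nu(t,3)=c_t(0,1,1)$. By (F3), tiers $(t,5)$ and $(t,6)$ then receive mass $c_t$ of type $001$ and mass $c_t$ of type $010$, all with $T^0=(t,4)$. These units exhaust $\mu(t,4)$, which completes the step.

All remaining units have $T^0=k_1$. Tier $k_3$ requires mass $2^r$ of type $100$. What is left of $\mu(k_1)$ is $2^r(1,0,0)$, which must be of type $011$ with $T^1=k_2$. The units found in this way do reproduce $P$, and all of them benefit. So $\PB=1$ at $P$.

\textit{A monotone model for $P'$.} Read $(r+1,3)$ as $k_2$, and use the following units.
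\begin{center}
\begin{tabular}{cll}\toprule
Type & $T^0\to T^1$ & Masses\\ \midrule
$001$ & $(t,1)\to(t,5)$ & $c_t$\\
$010$ & $(t,2)\to(t,6)$ & $c_t$\\
$011$ & $1\to(1,3)$;\quad $(t,4)\to(t+1,3)$ & $1$;\ \ $2c_t$\\
$100$ & $1\to k_3$;\quad $(t,4)\to k_3$ & $1$;\ \ $c_t$\\
$000$ & $k_1\to k_1$ & $2^r$\\ \bottomrule
\end{tabular}
\end{center}
They reproduce $P'$, because $2c_t=2^t$ and $1+\sum_tc_t=2^r$. Here $\PB=1-2^r/(N+1)<5/6$, which proves the claim for $\Lambda^{\mon}$.

For $\Upsilon^{\mon}$, merge $k_1$ and $k_2$ in both laws, and add an empty top tier. The uniqueness argument is unchanged, but the final mass $2^r$ of type $011$ now ties. So $\PB=1-2^r/N<5/6$ at $P$. In the model for $P'$, give type $000$ the tier $T^1=k_3$. Then every unit benefits, so $\Upsilon^{\mon}=1$ at $P'$.
\end{proof}

The upper bounds use a standard form of the error bound of \citet{Hoffman}. For a matrix $G$, a \textit{circuit} is a nonzero solution $(g,h)$ of $Gg=h$ whose support is minimal under inclusion.

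\begin{lemma}\label{lem:hoffman}
Suppose that $\|g\|_1\leq C\|h\|_1$ for every circuit with $h\neq0$. Then for all $p,p'\geq0$ there is $p''\geq0$ with $Gp''=Gp'$ and $\|p''-p\|_1\leq C\|Gp'-Gp\|_1$.
\end{lemma}

\begin{proof}
Every vector of a linear subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree with it in sign \citep{Rockafellar}. Decompose $(p'-p,\,Gp'-Gp)=\sum_l(g_l,h_l)$ in this way, and put $p'':=p+\sum_{l:h_l\neq0}g_l$. Each entry of $p''$ lies between those of $p$ and $p'$. Also $Gp''=Gp'$ and $\sum_l\|h_l\|_1=\|Gp'-Gp\|_1$.
\end{proof}

\paragraph{Part (i).} For $S\subseteq\{0,\dots,L-1\}$, let $p^a_S(k)$ be the probability that $\{z:A^z=1\}=S$ and $T^a=k$. A nonnegative array $p$ comes from a model for $P$ if and only if it satisfies the \textit{local} equations
\[
\sum_{S\not\ni z}p^0_S(k)=\mu_z(k),\qquad\sum_{S\ni z}p^1_S(k)=\nu_z(k),
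\]
and the $2^L$ \textit{linking} equations $\tot{p^0_S}-\tot{p^1_S}=0$. Let $G$ be the matrix of this system. We bound its circuits by a finiteness argument for repeated blocks, in the spirit of \citet{Santos}.

Assign to tier $k$ the entries of $g$ at $k$ and the entries of $h$ for the local equations at $k$. Suppose that a circuit meets more than $2^L+1$ tiers. Its restriction to any one tier solves the local equations. Some nontrivial combination of $2^L+1$ of its nonzero restrictions also solves the $2^L$ linking equations with right-hand side zero. This combination has smaller support, a contradiction.

All tiers carry the same coefficients. Up to scaling and relabelling of tiers, every circuit is therefore one of the finitely many circuits for $K=2^L+1$. So Lemma~\ref{lem:hoffman} applies with a constant $C_L$ that does not depend on $K$.

Now let $P,P'$ be compatible, and take a model for $P$, in which $q_S$ couples $p^0_S$ with $p^1_S$. The lemma gives an array $\tilde p$ for $P'$ with $\|\tilde p-p\|_1\leq C_L\|P-P'\|$. Multiply each positive entry $q_S(i,j)$ by
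\[
\min\{1;\ \tilde p^0_S(i)/p^0_S(i)\}\cdot\min\{1;\ \tilde p^1_S(j)/p^1_S(j)\}.
\]
This removes a total mass of at most $\|\tilde p-p\|_1$ and leaves margins below $\tilde p$. Couple the missing margins arbitrarily within each type. The result is a model for $P'$ within total variation distance $C_L\|P-P'\|$ of the original one. Applying this to extremal models, and exchanging $P$ and $P'$, gives $H(K,L)\leq C_L$.

\paragraph{Part (ii).} Let $\epsilon:=\|P-P'\|$, and let $\epsilon_k$ be the contribution of tier $k$ to it. Between $P$ and $P'$, the overlaps at $k$ change by at most $\epsilon_k$, and $\kappa$ changes by at most $\epsilon$. So $\alpha_k,\beta_k,\eta_k$ change by at most $3\epsilon_k$, each $\delta(>s)$ by at most $\epsilon/2$, and each $y_k$ by at most $2\epsilon$. Hence \eqref{eq:Lm} changes by at most $4\epsilon$, and \eqref{eq:Um} by at most $(5+5K)\epsilon\leq8K\epsilon$.

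For the lower bound, take $Z=A$ and $R_0$ uniform on $\{1,\dots,K-1\}$. Then $\Upsilon^{\mon}=0$ if $R_1=R_0$, and $\Upsilon^{\mon}=1$ if $R_1$ is uniform on $\{2,\dots,K\}$. These two laws are at distance $2/(K-1)$.

\paragraph{Part (iii).} The laws of Lemma~\ref{lem:pair} satisfy $\|P-P'\|\leq2L\cdot2^{-r}/3$, which gives the lower bound.

For the upper bound, let $G$ map the joint probabilities of the type and the pair $T^0\leq T^1$ to $P$. It has $2KL$ rows, and each column consists of $L$ ones and otherwise zeros. A circuit has at most $2KL+1$ nonzero entries. By Cramer's rule, it can be scaled so that they are, up to sign, minors of $[G,-\mathrm{Id}]$. These are integers, and by Hadamard's inequality their absolute value is at most $L^{KL}$. So Lemma~\ref{lem:hoffman} applies with $C=2KL\cdot L^{KL}$. It turns any monotone model for $P$ into one for $P'$ while changing $\PB$ by at most $C\|P-P'\|$. \qed

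\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

Since $P$ is compatible, $\|\widetilde P-P\|\leq2\|\widehat P-P\|$. There are $2K$ cells at each instrument level, so the Cauchy--Schwarz inequality gives $\E\|\widehat P-P\|\leq L\sqrt{2K/n}$. This proves (i).

For (ii) and (iii) we use Le Cam's two-point argument with the laws of Lemma~\ref{lem:pair}. The two laws of the whole sample are within total variation distance $Ln\,2^{-r}/3$.

In (ii), the two target values differ by more than $1/6$, so the events that the estimator is within $1/12$ of each are disjoint. The distance must then be at least $1/3$, which gives $Ln\geq2^r$.

In (iii), use the pair for $\Lambda^{\mon}$. Under $P$, the interval contains $1$ with probability at least $0.95$. Under $P'$, it contains $\Lambda^{\mon}(P')<5/6$ with probability at least $0.95$, so under $P$ it does so with probability at least $0.95-Ln\,2^{-r}$. A union bound completes the proof. \qed

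\end{document}
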